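\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbf{E}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\scope}{scope}

\title{Shuffling Does Not Save RAM:\\ Parity Learning with Random Access to the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some models need far more RAM to train than to store. The standard example is a parity of $d$ features, which takes $d$ bits to store and order $d^2$ bits to learn. Known proofs of this gap require every pass over the data to follow the same order. We prove that the gap survives random access. A learner that reads each example a constant number of times, in an order it chooses adaptively, needs $d^{2-o(1)}$ bits or superpolynomially many examples. For orders chosen independently of the data, including reshuffling and sampling with replacement, the same holds for $o(\log d)$ epochs. The exponent $2$ is optimal. We also show that, with no limit on rereading, learning from polynomially many examples with $d^{2-\Omega(1)}$ bits takes $\Omega(d\log d)$ reads. This answers the parity case of a question of Sharan, Sidford and Valiant.
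\end{abstract}

\section{Introduction}

When a training set lives on disk, RAM often decides which models can be fitted. Golovin, Sculley, McMahan and Young~\cite{golovin} showed how much randomization can help. With randomized rounding and counting, they trained large linear models in 24 bits per coordinate, and they suggested that many other methods might admit similar savings. Behind this lies a general question, posed explicitly by Steinhardt, Valiant and Wager~\cite{svw}: can a model be trained efficiently in about the memory needed to store it?

For a stream of examples the answer is no. Raz~\cite{raz} proved that learning a parity of $d$ features takes $\Omega(d^2)$ bits or exponentially many examples. His theorem has been extended to many passes, provided that all passes use one order~\cite{grt2,ltwy,passes}.

Training systems are not bound by that proviso. They reshuffle between epochs, sample with replacement, and return to examples that they found difficult. The existing proofs do not cover even two passes with a shuffle in between. They cut the data into a prefix and a suffix that interact through one memory state per pass. After a shuffle, the learner moves between the two sides constantly, and can carry every example across the cut.

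Our goal is to determine whether this freedom closes the gap between training and storage. We show that it does not.

\paragraph{Contributions}
We prove the following results for learning a parity of $d$ features.
\begin{enumerate}\itemsep0pt
\item With polynomially many examples, each read a constant number of times in an adaptive order, training needs $d^{2-o(1)}$ bits (Theorem~\ref{thm:adaptive}).
\item With $q=o(\log d)$ epochs in arbitrary data-independent orders, training in $d^{2-\Omega(1)}$ bits needs $d^{\Omega((\log d)/q)}$ examples (Corollary~\ref{cor:shuffle}).
\item With unrestricted access to polynomially many examples, training in $d^{2-\Omega(1)}$ bits needs $\Omega(d\log d)$ reads, whereas $O(d)$ reads suffice with quadratic memory (Corollary~\ref{cor:probe}).
\end{enumerate}
The bounds allow unlimited computation and randomness, and they rule out even weak prediction. They all follow from one criterion, Theorem~\ref{thm:depth}, which makes no reference to a reading order.

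\section{Related Work}

\paragraph{Smaller Models}
The encodings of~\cite{golovin} use more bits during training than at prediction time. For Gaussian mean estimation in one pass, Wu, Wang and Deng~\cite{wwd} show that retaining the Fisher information costs logarithmically many bits per coordinate. The gap studied here is a factor of $d^{1-o(1)}$.

\paragraph{Memory--Sample Tradeoffs}
Raz's bound has been extended to broad classes of problems~\cite{grt1} and strengthened for noisy labels~\cite{gklr,noise}. For passes in a common order, Garg, Raz and Tal~\cite{grt2} treated two passes, and Lyu, Tal, Wu and Yang~\cite{ltwy} treated any constant number. A recent preprint~\cite{passes} obtains the optimal dependence on the number of passes. These last two results give exponential sample bounds, so they are stronger than ours when the order is common. Bounds on the communication per example~\cite{svw} are insensitive to order, but they give nothing for noiseless parity once an example fits in memory.

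\paragraph{Random Access}
Sharan, Sidford and Valiant~\cite[Section~1.1]{ssv} proposed keeping $O(d)$ examples in read-only storage and charging for each read. They asked for any nontrivial gap between learning with and without a memory limit, for either regression or parity. Corollary~\ref{cor:probe} gives such a gap for parity. It has the same form as the time--space tradeoffs known for other problems over large domains~\cite{bjs,bssv}. The main difficulty in our other two results is that the data set is much larger than $d$. Even a small part of it then determines the answer.

\paragraph{Proof Techniques}
Cutting a computation into segments and grouping inputs by the segments that read them goes back to Alon and Maass~\cite{am} and to Borodin, Razborov and Smolensky~\cite{brs}. Lemma~\ref{lem:cut} is the decomposition of~\cite{brs}. Removing factors by Cauchy--Schwarz is the method of Babai, Nisan and Szegedy~\cite{bns}. Koiran, Nesme and Portier~\cite{knp} expanded an acceptance probability as a polynomial in the size of a hidden subgroup. Fourier analysis organized by matrix rank appears in communication lower bounds~\cite{sw,ss}. Our contribution is a recursion that alternates between shrinking the computation and raising the rank, together with a way to continue it under adaptive access.

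\section{Learning with Shuffling and Random Access}
\label{sec:results}

The unknown model $\beta$ is uniform in $\F^d$. An example is a pair $(x,y)$, where $x$ is uniform in $\F^d$ and $y=\beta\cdot x$. A data set of $N$ independent examples is held in read-only storage. We write $\log$ for the logarithm to base two.

A learner has a state of $M$ bits. In each step it either stops or chooses an index, reads that example, and updates its state. After stopping, it receives a fresh $x$ and predicts its label. All of these rules are arbitrary functions, and they may also depend on the step number and on a random seed of unlimited length. The seed is independent of the data and is not charged to memory. The \emph{accuracy} is the probability of a correct prediction. Resource limits must hold on every data set, whatever its labels.

Gaussian elimination attains accuracy $0.99$ with $O(d^2)$ bits by reading $d+O(1)$ examples once each. At the other extreme, linear memory suffices with $O(d)$ passes~\cite{wiedemann,passes}. A nearly quadratic lower bound must therefore limit rereading.

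\subsection{Memory Bounds for Adaptive Access}

For a fixed seed, a learner is a directed acyclic graph whose nodes are pairs of a step number and a state. We call the learner \emph{read-$q$} if, for every seed, no path from the initial node reads an index more than $q$ times. This is the syntactic condition of~\cite{brs}. It says that the learner respects its budget whatever values the storage returns, even inconsistent ones. The order may depend on the data in any way. (Omitted proofs are in the Appendix.)

\begin{theorem}\label{thm:adaptive}
Fix an integer $q\ge1$ and reals $c\ge1$ and $\delta\in(0,1]$. For all sufficiently large $d$, every read-$q$ learner with $N\le d^c$ examples and $M\le d^{2-\delta}$ bits has accuracy at most $\frac12+2^{3-d/20}$.
\end{theorem}

\subsection{Memory Bounds for Many Epochs}

The \emph{schedule} of a run is the sequence of indices it reads. When the number of possible schedules is limited, we obtain an explicit bound that allows $q$ to grow.

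\begin{theorem}\label{thm:schedule}
There is an absolute constant $C$ with the following property. Suppose that for each seed the learner has at most $2^\Lambda$ possible schedules. Suppose that each has length at most $T$, and that in each at most $d/4$ indices occur more than $q$ times, where $q\ge1$ is an integer. If
\begin{equation}\label{eq:main}
 d+M+\Lambda\ \le\ d^2\cdot 2^{-C\left(q+\sqrt{q\log(2+T/d)}\right)},
\end{equation}
then the accuracy is at most $\frac12+2^{3-d/20}$.
\end{theorem}

Shuffles can be included in the seed, so for them $\Lambda=0$. The learner may even know all the shuffles in advance.

\begin{corollary}\label{cor:shuffle}
Fix $\delta\in(0,1]$. Suppose a learner makes $q=o(\log d)$ passes, in arbitrary orders that are independent of the data. If it has $M\le d^{2-\delta}$ bits and accuracy at least $0.51$, then $N\ge d^{\Omega((\log d)/q)}$.
\end{corollary}

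\begin{proof}
Inequality~\eqref{eq:main} must fail with $\Lambda=0$ and $T=qN$. For large $d$, this forces $\sqrt{q\log(2+N)}\ge\delta(\log d)/(2C)$.
\end{proof}

Sampling with replacement is covered as well. Suppose $N=d^{O(1)}$ and $T=o(N\log d)$. The probability that some index is drawn at least $q$ times is at most $N(eT/(qN))^q$. This tends to zero for $q=\lceil\epsilon\log d\rceil$, for every fixed $\epsilon>0$. Taking $\epsilon$ small in Theorem~\ref{thm:schedule} shows that $d^{2-\delta}$ bits give accuracy at most $\frac12+o(1)$.

\begin{corollary}\label{cor:probe}
There is an absolute constant $c_0>0$ such that, for large $d$, every learner with accuracy at least $0.51$ that makes at most $T$ reads satisfies
\[
 T\ \ge\ c_0\,d\log\frac{d^2}{M+d\log(2N)}-d .
\]
No restriction is placed on adaptivity or on rereading.
\end{corollary}

\begin{proof}
Take $q=1+\lfloor4T/d\rfloor$ and $\Lambda=T\log(2N)$. At most $d/4$ indices can be read more than $q$ times, so~\eqref{eq:main} must fail. Since $T\le qd$, we get $2q\,(M+d\log(2N))\ge d^2\,2^{-O(q)}$. Solving for $q$ gives the claim.
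\end{proof}

\paragraph{Logistic Regression}
Consider logistic regression on the feature crosses $(-1)^{s\cdot x}$, for $s\in\F^d$, when the true model has one nonzero coefficient. Its labels are those of a parity, each flipped independently with a fixed probability. The flips can be included in the seed, so all our bounds apply.

If a learner assigns probability $\pi$ to the correct test label, then sampling a label from its prediction has accuracy $\E[\pi]$. Under either theorem, Jensen's inequality therefore bounds the logistic loss by $\E[-\ln\pi]\ge\ln2-2^{4-d/20}$. This is essentially the loss of always predicting $\frac12$.

\section{A Criterion That Ignores Order}
\label{sec:criterion}

Put $n=d+1$ and regard each example $(x,y)$ as a row in $\F^n$. Let $Z$ be the matrix whose rows are the $N$ training examples and one test example. For a fixed seed, the learner's \emph{test function} $f(Z)\in\{0,1\}$ indicates a correct prediction.

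For any function $f$ of a matrix, let $p_k(f)$ be its mean in the following experiment. Choose a uniformly random subspace of codimension $k$, and then draw all rows independently and uniformly from it.

\begin{lemma}\label{lem:test}
For a fixed seed, the accuracy is at most $\frac12+2|p_1(f)-p_0(f)|$.
\end{lemma}

\begin{proof}
On uniform rows the test label is an independent fair bit, so $p_0(f)=\frac12$. The same holds on a hyperplane with normal $(\beta,0)$. The hyperplane with normal $(\beta,1)$ gives examples labeled by $\beta$. Thus a learner with accuracy $\frac12+\xi$ has $p_1(f)-p_0(f)=\xi\,2^d/(2^{d+1}-1)$.
\end{proof}

We now define a complexity measure for $\{0,1\}$-valued functions. Let $B$ be a set of rows and let $Z_{-B}$ denote the remaining rows. The \emph{double} of $g$ along $B$ is
\[
 \tilde g(Z_B,Z_{B'},Z_{-B})=g(Z_B,Z_{-B})\,g(Z_{B'},Z_{-B}),
\]
where $B'$ is a new copy of $B$.

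\begin{definition}\label{def:depth}
Fix integers $n,m\ge1$ and a real $a\ge0$. All functions in this definition take values in $\{0,1\}$. A function has \emph{depth $0$} if it depends on at most $n/4$ rows. A function $f$ \emph{splits at level $j$} if its rows can be partitioned into possibly empty sets $H,B_1,\dots,B_m$ such that:
\begin{enumerate}\itemsep0pt
\item every function obtained from $f$ by fixing the rows outside $H$ has depth at most $j$;
\item for each nonempty $B_i$ we can write $f=g_ih_i$, where $h_i$ does not depend on the rows in $B_i$, and the double of $g_i$ along $B_i$ has depth at most $j$.
\end{enumerate}
A function has \emph{depth at most $j+1$} if it is a sum of at most $2^a$ functions that split at level $j$.
\end{definition}

Taking $H$ to contain all rows shows that a function of depth at most $j$ splits at level $j$. It therefore also has depth at most $j+1$.

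We allow the row dimension of a function to differ from the parameter $n$. A \emph{substitution} replaces each row $z_i$ by $\phi_i(z_i')$, where the $\phi_i$ are arbitrary maps from a common space $\F^\nu$. By induction on $j$, substitutions preserve both depth at most $j$ and splitting at level $j$.

\begin{theorem}\label{thm:depth}
Let $f$ have rows in $\F^n$ and depth at most $\ell$, with parameters $n,m,a$. Suppose that $n+a\le n^2/\Gamma^9$ for some $\Gamma\ge\max\{200,\,m+1,\,2^\ell\}$. Then
\[
 |p_1(f)-p_0(f)|\le2^{2-n/20}.
\]
\end{theorem}

To apply the theorem, we cut a run into segments and sum over the states at their endpoints. A block $B_i$ consists of rows that are read only in a small collection of segments. Those segments form $g_i$, and the others form $h_i$.

Summing over states costs a factor exponential in $M$. This cannot be offset by a bound on $p_1-p_0$ alone, because guessing $\beta$ already gives an advantage of about $2^{-d}$. We instead work with higher-order differences $w_r$ of the sequence $p_0,p_1,\dots$, which can be as small as $2^{-\Omega(rd)}$. The difference $w_r$ collects the Fourier coefficients indexed by matrices of rank $r$. Passing to one block divides this rank by about $m$. An exact recurrence then restores the rank, at the cost of a small fraction of the row dimension. As a result, the factor $m$ does not compound from one level to the next.

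\section{Conclusions}

A model that takes one bit per coordinate to store can need $d^{1-o(1)}$ bits per coordinate to train. This remains true with a polynomially large data set, free randomness, and a constant number of reads of each example in an adaptive order.

Several questions remain open. Our sample bounds are superpolynomial, but they fall short of the exponential bounds known for a common order. Theorem~\ref{thm:adaptive} requires the read limit on every path, including paths that no data set can produce. Finally, the proof uses the linear structure of parity, and it does not settle the corresponding question for real-valued regression.

\appendix
\section{Appendix: Proofs}

\subsection{Fourier Coefficients Grouped by Rank}

In this subsection $f$ is a real function of a matrix with rows in $\F^\nu$. Write $\hat f(Y)=\E_Z[f(Z)(-1)^{\langle Y,Z\rangle}]$, and let $\row(Y)$ be the row space of $Y$. Let $\gb{\nu}{r}$ be the number of $r$-dimensional subspaces of $\F^\nu$, so that $2^{r(\nu-r)}\le\gb{\nu}{r}\le2^{r\nu}$. For a subspace $U$, set
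\[
 P_Uf=\sum_{\row(Y)\subseteq U}\hat f(Y),
 \qquad
 \Delta_Uf=\sum_{\row(Y)=U}\hat f(Y).
\]
Then $P_Uf$ is the mean of $f$ on independent uniform rows from $U^\perp$, and $p_k(f)=\E_{\dim U=k}P_Uf$. Define
\[
 w_r(f)=\E_{\dim U=r}\,\Delta_Uf=\gb{\nu}{r}^{-1}\sum_{\rank Y=r}\hat f(Y).
\]
Averaging the identity $P_Uf=\sum_{X\subseteq U}\Delta_Xf$ gives
\begin{equation}\label{eq:expand}
 p_k(f)=\sum_{r=0}^k\gb{k}{r}w_r(f).
\end{equation}
In particular, $w_1=p_1-p_0$.

For a subspace $V$, let $f|V$ be the restriction of $f$ to rows in $V$. We identify $V$ with $\F^{\dim V}$. The choice of basis does not affect $p_k$ or $w_r$.

\begin{lemma}\label{lem:basic}
The following hold for $0\le r\le\nu$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $r<\nu$ and $V$ is a uniformly random hyperplane, then
$\E_V\,w_r(f|V)=2^rw_r(f)+w_{r+1}(f)$.
\item[(b)] We have $w_r=\sum_{k\le r}c_{r,k}\,p_k$, where the coefficients depend only on $r,k$ and satisfy $\sum_k|c_{r,k}|\le2^{r(r+1)/2}\le 2^{r^2}$.
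\item[(c)] If $|f|\le1$ and $f$ depends on at most $\rho$ rows, then $|w_r(f)|\le2^{-r(\nu-r-\rho)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k<\nu$ we have $\E_V\,p_k(f|V)=p_{k+1}(f)$. Expand both sides by~\eqref{eq:expand} and use $\gb{k+1}{r}=2^r\gb{k}{r}+\gb{k}{r-1}$. This gives
\[
 \sum_{r\le k}\gb{k}{r}\E_V\,w_r(f|V)=\sum_{r\le k}\gb{k}{r}\bigl(2^rw_r(f)+w_{r+1}(f)\bigr).
\]
The system is triangular with unit diagonal, which proves (a).

Part (b) follows from (a) by induction, starting from $w_0=p_0$. Passing from $r$ to $r+1$ multiplies the sum of absolute coefficients by at most $1+2^r\le2^{r+1}$.

For (c), at most $\gb{\nu}{r}2^{r\rho}$ matrices of rank $r$ are supported on the relevant rows. Cauchy--Schwarz and Parseval give $|w_r(f)|^2\le2^{r\rho}/\gb{\nu}{r}$.
\end{proof}

\begin{lemma}[Raising the Rank]\label{lem:raise}
Let $|f|\le1$, $2\le t\le R$, and $4R\le K\le\nu-R$, with $t,R,K$ integers. Then
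\[
 |w_t(f)|\le\max\Bigl\{\max_{\operatorname{codim}V\le K}|w_R(f|V)|,\ \ 2^{-(t-1)(K-4R)}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(a) gives, with $V$ ranging over hyperplanes,
\[
 |w_i(f)|\le2^{1-i}\max\Bigl\{|w_{i+1}(f)|,\ \max_V|w_i(f|V)|\Bigr\}.
\]
Start at $i=t$ and repeatedly follow a largest term. Stop when the order reaches $R$ or when $K$ restrictions have been made. In the first case we get the first bound, since every factor is at most one.

In the second case, let $u<R$ be the final order. By Lemma~\ref{lem:basic}(b),
\[
 |w_t(f)|\le2^{-(t-1)K}\Bigl(\prod_{i=t}^{u-1}2^{1-i}\Bigr)2^{u(u+1)/2}
 =2^{-(t-1)K+t(t+1)/2+2(u-t)}.
\]
Each of the last two terms in the exponent is at most $2(t-1)R$.
\end{proof}

The next lemma removes a condition on the rank of a block of rows, at the cost of shifting the input. Write $f^E(Z)=f(Z+E)$.

\begin{lemma}[Rank Filters]\label{lem:filter}
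Let $B$ be a set of rows, $R\ge1$, and $\varphi:\{0,\dots,R\}\to\{0,1\}$. There are reals $\mu(E)$, independent of $f$, with $\sum_E|\mu(E)|\le2^{3R^2}$ and
\[
 \varphi(\rank Y_B)\,\hat f(Y)=\sum_E\mu(E)\,\widehat{f^E}(Y)
 \qquad\text{whenever }\rank Y_B\le R.
\]
\end{lemma}

\begin{proof}
We have $\widehat{f^E}(Y)=(-1)^{\langle Y,E\rangle}\hat f(Y)$. Let $E$ be supported on $B$, and there equal to a sum of $j$ matrices $uv^\top$ with independent uniform vectors $u,v$. Then $\E(-1)^{\langle Y,E\rangle}=2^{-j\rank Y_B}$.

It therefore suffices to find a polynomial with small coefficients that takes the value $\varphi(i)$ at $2^{-i}$, for $i=0,\dots,R$. These points are at least $2^{-R}$ apart. Lagrange interpolation gives coefficients of total absolute value at most $(R+1)2^{R}2^{R^2}\le2^{3R^2}$.
\end{proof}

Let $\Delta_X^Bf$ be the function of $Z_{-B}$ obtained by applying $\Delta_X$ to the rows in $B$ only. For $0\le t\le R\le\nu$, put
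\[
 S_{B,t}(f)=\gb{\nu}{R}^{-1}\sum_{\rank Y=R,\ \rank Y_B=t}\hat f(Y).
\]
Then
\begin{equation}\label{eq:blocks}
 S_{B,t}(f)=\gb{R}{t}\ \E_{\dim X=t}\ w_{R-t}\bigl((\Delta^B_Xf)\,|\,X^\perp\bigr).
\end{equation}
To see this, fix $X=\row(Y_B)$. Restricting the other rows to $X^\perp$ identifies their frequencies modulo $X$, and the rank of $Y_{-B}$ modulo $X$ is $\rank Y-t$. So the coefficients with $\row(Y_B)=X$ and $\rank Y=R$ sum to $\gb{\nu-t}{R-t}w_{R-t}((\Delta^B_Xf)|X^\perp)$. Now sum over $X$ and use $\gb{\nu}{t}\gb{\nu-t}{R-t}=\gb{\nu}{R}\gb{R}{t}$.

\subsection{Proof of Theorem~\ref{thm:depth}}

We first analyze a single split.

\begin{lemma}\label{lem:step}
Let $r\ge2$ and $R=(m+1)r$. Suppose $f$ has row dimension $\nu\ge2R$ and splits at level $j$. Suppose that $|w_t(\psi)|\le\eta$ whenever $r\le t\le R$ and $\psi$ has depth at most $j$ and row dimension at least $\nu-R$. Then
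\[
 |w_R(f)|\le2^{9mR^2}\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $H,B_1,\dots,B_m$ be the partition, and let $B_0=B_1\cup\dots\cup B_m$. Classify each $Y$ of rank $R$ by the first $i\ge1$ with $\rank Y_{B_i}\ge r$, and by the value of that rank. If there is no such $i$, classify $Y$ by $\rank Y_{B_0}$. In that case subadditivity gives $\rank Y_{B_0}\le mr=R-r$.

There are at most $(m+1)(R+1)\le2^{R^2}$ classes. Each prescribes the rank on one set of rows, and imposes at most $m$ further conditions of the form $\rank Y_{B_k}<r$. Removing these conditions with Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:classes}
 |w_R(f)|\le2^{(3m+1)R^2}\max_E\,\max\Bigl\{\max_{t\le R-r}|S_{B_0,t}(f^E)|,\ \max_{i\ge1,\ t\ge r}|S_{B_i,t}(f^E)|\Bigr\}.
\end{equation}
A shift is a substitution, so $f^E$ splits at level $j$ with the same partition. We drop $E$ from the notation. Since $3m+6\le9m$, it suffices to bound each $|S|$ term in~\eqref{eq:classes} by $2^{5R^2}\sqrt\eta$.

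\medskip\noindent\emph{The terms with $B=B_0$ and $t\le R-r$.}
If $\row(Y_B)\subseteq X$, then equality holds exactly when $\rank Y_B=\dim X=t$. By Lemma~\ref{lem:filter}, $\Delta_X^Bf$ is therefore a linear combination of functions obtained by fixing the rows in $B$. Its coefficients have total absolute value at most $2^{3R^2}$.

These functions have depth at most $j$, and so do their restrictions $\psi$ to $X^\perp$. Since $r\le R-t\le R$, we have $|w_{R-t}(\psi)|\le\min\{\eta,2^{R^2}\}\le2^{R^2}\sqrt\eta$. Equation~\eqref{eq:blocks} and $\gb{R}{t}\le2^{R^2}$ give the required bound.

\medskip\noindent\emph{The terms with $B=B_i$ and $t\ge r$.}
We may assume that $B$ is nonempty. By~\eqref{eq:blocks} and Lemma~\ref{lem:basic}(b), for some $u$ with $t\le u\le R$,
\begin{equation}\label{eq:flag}
 |S_{B,t}(f)|\le2^{2R^2}\,\bigl|\E_{X\subseteq U}\,P_U(\Delta_X^Bf)\bigr|.
\end{equation}
Here $X\subseteq U$ is a uniformly random pair of subspaces of dimensions $t$ and $u$.

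Write $f=gh$ as in Definition~\ref{def:depth}. Then $\Delta_X^Bf=h\,\Delta_X^Bg$. By Cauchy--Schwarz, the expectation in~\eqref{eq:flag} has absolute value at most $\sqrt Q$, where
\[
 Q=\E_{X\subseteq U}\,P_U\bigl((\Delta^B_Xg)^2\bigr)
  =\E_{X\subseteq U}\,P_U\bigl(\Delta_X^B\Delta_X^{B'}\tilde g\bigr).
\]

Put $\nu'=\nu-(u-t)$. We can generate $X\subseteq U$ by first choosing a uniformly random basis of $\F^\nu$. We then choose $X$ uniformly inside the span of the first $\nu'$ basis vectors, and let $U$ be spanned by $X$ and the last $u-t$ basis vectors.

Condition on the basis, and write the input rows in the dual coordinates. Then $P_U$ sets the last $u-t$ coordinates of the rows outside $B\cup B'$ to zero. The operators $\Delta^B_X$ and $\Delta^{B'}_X$ average these coordinates uniformly in the rows of $B\cup B'$. Neither operation depends on $X$.

Fixing all these coordinates turns $\tilde g$, by a substitution, into a function $\psi$ with rows in $\F^{\nu'}$. Thus $Q$ is an average of quantities
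\[
 \E_{X\subseteq\F^{\nu'}}\sum_{\substack{\row(Y_B)=\row(Y_{B'})=X\\ \row(Y)\subseteq X}}\hat\psi(Y)
 \ =\ \gb{\nu'}{t}^{-1}\sum_{\substack{\rank Y=t\\ \rank Y_B=\rank Y_{B'}=t}}\hat\psi(Y).
\]
Two applications of Lemma~\ref{lem:filter} bound each of these by $2^{6R^2}\max_E|w_t(\psi^E)|$. Every $\psi^E$ has depth at most $j$, and $\nu'\ge\nu-R$. Hence $Q\le2^{6R^2}\eta$, and~\eqref{eq:flag} gives $|S_{B,t}(f)|\le2^{5R^2}\sqrt\eta$.
\end{proof}

We now prove the theorem. Set
\[
 r=\lfloor n/\Gamma^6\rfloor,\qquad R=(m+1)r,\qquad
 K=\Bigl\lfloor\frac{n}{10(\ell+1)}\Bigr\rfloor,\qquad b=\frac{rK}{4}.
\]
The hypotheses imply $n\ge\Gamma^9$ and $20(\ell+1)\le\Gamma$. Therefore
\[
 r\ge n/(2\Gamma^6)\ge2,\qquad K\ge n/\Gamma,\qquad R\le K/8.
\]
Let $\nu_j=n/2+(j+1)(K+R)$, and note that $\nu_\ell\le0.8n$. Let $\eta_j$ be the larger of $2^{-b}$ and
\[
 \sup\bigl\{|w_t(\psi)|:\ r\le t\le R,\ \psi\text{ has depth at most $j$ and row dimension at least }\nu_j\bigr\}.
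\]

At depth zero, Lemma~\ref{lem:basic}(c) gives $|w_t(\psi)|\le2^{-rn/8}\le2^{-b}$. So $\eta_0=2^{-b}$.

Next let $\psi$ have depth at most $j+1$ and row dimension at least $\nu_{j+1}$, and apply Lemma~\ref{lem:raise}. For $t\ge r$, its second bound is at most $2^{-b}$. In its first bound, each $\psi|V$ has row dimension at least $\nu_j+R$ and is a sum of at most $2^a$ functions that split at level $j$. Lemma~\ref{lem:step} now yields
\[
 \eta_{j+1}\le2^{a+9mR^2}\sqrt{\eta_j},
 \qquad\text{and so}\qquad
 \log\eta_\ell\le2a+18mR^2-b/2^\ell .
\]
Our parameters satisfy
\[
 \frac{b}{2^\ell}\ge\frac{rn}{4\Gamma^2},\qquad
 18mR^2\le\frac{18rn}{\Gamma^3}\le\frac{rn}{8\Gamma^2},\qquad
 2(a+n)\le\frac{2n^2}{\Gamma^9}\le\frac{rn}{8\Gamma^2}.
\]
It follows that $\eta_\ell\le2^{-n}$.

It remains to return to order one. Let $K_0=\lfloor n/10\rfloor\ge K$. Lemma~\ref{lem:basic}(a) says that $w_1(f)=\frac12(\E_V\,w_1(f|V)-w_2(f))$. Iterate this $K_0$ times, and use $|w_1|\le1$ for $\{0,1\}$-valued functions, to get
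\[
 |w_1(f)|\le2^{-K_0}+\max_{\operatorname{codim}V\le K_0}|w_2(f|V)|.
\]
Apply Lemma~\ref{lem:raise} to $f|V$, with $t=2$ and with $K_0$ in place of $K$. All the restrictions that occur have row dimension at least $0.8n$. Hence
\[
 |w_2(f|V)|\le\max\{\eta_\ell,\,2^{-(K_0-4R)}\}\le2^{-K_0/2}.
\]
We conclude that $|p_1(f)-p_0(f)|=|w_1(f)|\le2^{1-K_0/2}\le2^{2-n/20}$. \qed

\subsection{Proof of Theorem~\ref{thm:schedule}}

Let $\mathcal O(L,S)$ be the class of $\{0,1\}$-valued functions computed with $S\ge1$ bits of state along one fixed schedule of length at most $L$, in which at most $n/4$ rows occur more than $q$ times. Set
\[
 \lambda=2+\log(2+T/d),\quad \ell=\lceil\sqrt{q\lambda}\,\rceil,\quad
 D=2^{\lceil\sqrt{\lambda/q}\,\rceil},\quad J=4Dq,\quad m=\binom Jq,
\]
and let $a=\Lambda+J\,3^\ell(M+1)$. Since $m\le(4eD)^q\le2^{5q+\sqrt{q\lambda}}$, the quantity
\[
 \Gamma=\max\{200,\,m+1,\,J,\,3^{\ell+1}\}
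\]
is $2^{O(q+\sqrt{q\lambda})}$. Also $n+a\le3\Gamma^2(d+M+\Lambda)$. For a large enough $C$, inequality~\eqref{eq:main} therefore gives $n+a\le n^2/\Gamma^9$. In particular, $J\le n/4$.

We claim that, for $0\le j\le\ell$, every function in $\mathcal O\bigl(D^jn/4,\ 3^{\ell-j}(M+1)\bigr)$ has depth at most $j$. This is immediate for $j=0$. For $j\ge1$, write $L$ and $S$ for the two parameters of the class.

Cut the schedule into $J$ segments, each of length at most $\lceil L/J\rceil\le2L/J$. Sum over the states at the ends of the segments, with the last state accepting. This writes the function as a sum of at most $2^{JS}\le2^a$ terms. Each term is a product of $J$ indicators, one for each segment.

Let $H$ be the set of rows read more than $q$ times. Fixing the other rows leaves a function of depth zero. Assign each row outside $H$ to a set of $q$ segments that contains all its reads. This defines $B_1,\dots,B_m$. Let $g_i$ be the product of the $q$ corresponding indicators, and let $h_i$ be the product of the others.

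To compute the double of $g_i$, process its segments in turn, keeping two copies of the state and a rejection flag. A read outside $B_i$ is made once and updates both copies. A read in $B_i$ is replaced by one read in $B_i$ and one in $B_i'$. This takes at most $2q\cdot2L/J=L/D$ reads and $2S+1\le3S$ bits. Only rows of $H$ can be read more than $q$ times. The double thus lies in $\mathcal O(L/D,3S)$, and the claim follows by induction.

Now fix the learner's seed. Its test function is a sum of at most $2^\Lambda$ functions, one for each schedule. Each of them simulates the learner along that schedule, rejects if the learner deviates from it, and finally reads the test row. Each therefore lies in $\mathcal O(T+1,M+1)$.

Since $D^\ell n/4\ge T+1$, these functions have depth at most $\ell$. Since $a\ge\Lambda$, their sum has depth at most $\ell+1$. Apply Theorem~\ref{thm:depth} and Lemma~\ref{lem:test}, and average over the seed. \qed

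\subsection{Proof of Theorem~\ref{thm:adaptive}}

With adaptive access, the two copies in a double can follow different schedules, so they cannot share their reads. We keep them as separate factors and track how many factors involve each row.

A \emph{piece} is a directed acyclic graph with at most $W$ nodes, where $W\ge2$. It has a source and a target, and every node lies on a path between them. Each node other than the target names a row, and has at most one outgoing edge for each value of that row. No path reads a row more than $q$ times. The piece computes $1$ if the input leads from the source to the target, and $0$ otherwise. Its \emph{scope} is the set of rows it names. We also regard the constant zero as a piece with empty scope.

Fixing some rows of a piece gives a piece whose scope omits them: bypass the corresponding nodes and delete any nodes that become useless.

\begin{lemma}[Cutting a Piece~\cite{brs}]\label{lem:cut}
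Let $s\ge1$. A piece with $\rho$ rows in its scope is a sum of at most $W^{3q\rho/s}$ products of pieces. In each product, every factor's scope is a subset of the original scope of size at most $s$, and every row lies in at most $q$ of these scopes.
\end{lemma}

\begin{proof}
Let $\scope(u,v)$ be the set of rows read on some path from $u$ to $v$, excluding the read at $v$. It can only grow as $v$ advances along a path.

Take a path from the source $u_0$ to the target. Let $u_i$ be its first node after $u_{i-1}$ with $|\scope(u_{i-1},u_i)|\ge s$, if there is one. Let $v_i$ be the node preceding $u_i$. Call the sequence of pairs $(v_i,u_i)$ the \emph{trace} of the path.

Paths through successive stretches can be concatenated. So a row lies in at most $q$ of the sets $\scope(u_{i-1},u_i)$, and a trace has at most $q\rho/s$ pairs. There are thus at most $(W^2+1)^{q\rho/s}\le W^{3q\rho/s}$ traces.

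The indicator of acceptance with a given trace is a product of pieces. Its factors check the stretch from $u_{i-1}$ to $v_i$ and the single step from $v_i$ to $u_i$, for each $i$, and the final stretch to the target. Each scope has size at most $s$. Concatenation again shows that each row lies in at most $q$ of them.
\end{proof}

Fix the parameters
\[
 \gamma=\delta/30,\qquad \alpha=\gamma/(2q),\qquad m=\lceil n^{2\gamma}\rceil,\qquad a=n^{2\gamma}\log W.
\]
For a real $c$ and integers $k\ge0$ and $A\ge1$, let $\mathcal P(c,k,A)$ be the class of products of pieces such that:
\begin{enumerate}\itemsep0pt
\item[(i)] at most $An^c$ rows occur in the scopes;
\item[(ii)] every row lies in at most $A$ scopes;
\item[(iii)] at most $An^{c-\alpha}$ rows lie in more than $k$ scopes.
\end{enumerate}
We ignore rows that lie in no scope.

\begin{lemma}\label{lem:adaptive}
For all $c,k,A$ there is an $\ell$, independent of $n$ and $W$, such that for all sufficiently large $n$ every function in $\mathcal P(c,k,A)$ has depth at most $\ell$.
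\end{lemma}

\begin{proof}
If $c<1$, the depth is zero for large $n$. For $c\ge1$, we may assume by induction that the lemma holds for $c-\alpha$ and all $k,A$. We then use a second induction on $k$, for all $A$ at once. The case $k=0$ holds because $\mathcal P(c,0,A)\subseteq\mathcal P(c-\alpha,A,A)$.

Let $k\ge1$. Let $H$ be the set of exceptional rows in (iii), and call the other rows \emph{ordinary}. Cut every factor by Lemma~\ref{lem:cut}, with $s=n^{c-\alpha}\ge1$. The scopes have total size at most $A^2n^c$, so for large $n$ this gives a sum of at most $W^{3qA^2n^\alpha}\le2^a$ products. We show that each such product $f$ splits at a bounded level.

In $f$, every scope has at most $s$ rows. Every row lies in at most $qA$ scopes, and every ordinary row lies in at most $qk$. Fixing the rows outside $H$ gives a member of $\mathcal P(c-\alpha,qA,qA)$. This has bounded depth by the outer induction.

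To construct the blocks, form a random set $\mathcal K$ of factors of $f$. Include each factor independently with probability $\theta=n^{-\gamma/(qk)}$. Say that $\mathcal K$ \emph{covers} a row if it contains every factor whose scope includes that row. Call an ordinary row \emph{crowded} if it lies in the scopes of at least $k/2$ members of $\mathcal K$.

A given ordinary row is covered with probability at least $\theta^{qk}=n^{-\gamma}$. Condition on this event. At most $qks$ rows share a scope with the given row. Any other ordinary row is crowded with probability at most
\[
 2^{qk}\theta^{k/2}=2^{qk}n^{-\alpha}.
\]
The conditional expectation of the number of crowded rows is therefore at most $(qk+A2^{qk})\,s$.

Call $\mathcal K$ \emph{good} if it has at most $2(qk+A2^{qk})\,s$ crowded rows. By Markov's inequality, each ordinary row is covered by a good $\mathcal K$ with probability at least $n^{-\gamma}/2$. For large $n$ we have $An^c\exp(-mn^{-\gamma}/2)<1$. So there are at most $m$ good sets $\mathcal K_1,\mathcal K_2,\dots$ that together cover all ordinary rows.

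Assign each ordinary row to a set that covers it. This defines the blocks $B_i$. Let $g_i$ be the product of the factors in $\mathcal K_i$, and let $h_i$ be the product of the others. Then $h_i$ does not depend on $B_i$.

The double of $g_i$ is a product of pieces on at most $2An^c$ rows, and each row lies in at most $2qA$ scopes. An ordinary row that is not crowded lies in fewer than $k$ scopes of the double, and so does its copy if it has one. The remaining rows are those of $H$, the crowded rows, and copies of crowded rows. There are at most $(A+4qk+4A2^{qk})\,n^{c-\alpha}$ of them.

The double thus belongs to $\mathcal P(c,k-1,A')$, for a constant $A'$ that depends only on $q,k,A$. It has bounded depth by the inner induction.
\end{proof}

To finish, fix the learner's seed. Let each stopping node read the test row and move to the target exactly when the prediction is correct. The test function is then a single piece, with $W=(qN+2)2^M$. It belongs to $\mathcal P(c,1,2)$, so its depth is at most a constant $\ell$.

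Take $\Gamma=m+1$, which exceeds both $200$ and $2^\ell$ for large $n$. Since $\log W=O(n^{2-\delta})$ and $\delta=30\gamma\le1$,
\[
 n+a=O(n^{2-28\gamma}),
 \qquad\text{whereas}\qquad
 n^2/\Gamma^9=\Omega(n^{2-18\gamma}).
\]
Theorem~\ref{thm:depth} therefore applies for large $n$. By Lemma~\ref{lem:test}, the accuracy is at most $\frac12+2^{3-d/20}$ for every seed, and hence on average. \qed

\end{document}
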